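# One Spare Covariate Dimension Generically Identifies Treatment Effects under Gaussian Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of treatment effects when the confounder is the latent variable of a variational autoencoder (VAE) with a conditionally Gaussian prior. The prior, the treatment mechanism and the outcome distribution are all unknown. The $p$ covariates may also act directly on treatment and outcome through an unknown nonlinear index of dimension $q$, so that none of them need be a valid proxy or instrument. We prove that conditional treatment effects are generically identified when $p\ge q+1$, whatever the dimension of the confounder, and that identification fails when $p\le q$. A rank condition replaces the usual injective decoder with known additive noise. Identification holds among fits of minimal size that leave no Gaussian part of the confounder inside the decoder. This corrects and extends the identification theorem for Intact-VAE.

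## 1 Introduction

The effect of a treatment on an individual compares two outcomes, only one of which is seen. In observational data, covariate adjustment recovers the average effect if all common causes of treatment and outcome are recorded. When a cause is missing, one usually needs an instrument or a proxy, together with the knowledge of which variable plays that role.

Wu and Fukumizu (2021a) proposed to avoid such designations. Their Intact-VAE gives all covariates to a conditional Gaussian prior and lets a latent variable account for the confounding. Their main result, Theorem 2, asserts identification under an injective outcome function, Gaussian noise of known variance, and an exact fit. However, the quantity it identifies is the ordinary regression, which is biased under hidden confounding (Sec. 2). Their later papers prove identification under unconfoundedness and leave the confounded case open (Wu and Fukumizu, 2021b, 2022).

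In this work, we prove identification in the confounded case. The treatment may depend on the latent confounder, and every covariate may directly affect both treatment and outcome. These direct effects must only leave one dimension of the covariate space unused. The unused direction is unknown and may change from point to point.

The main **contributions** are:

1) Generic identification of counterfactual distributions from one spare covariate dimension, for a confounder of any dimension with possibly correlated components (Theorem 1);
2) Removal of injectivity, additivity and known noise, together with identification of the latent and index dimensions;
3) Proof that the covariate threshold is exact, and that an oversized latent space gives no guarantee (Theorem 2).

### 1.1 Related Work

**Identifiability of representation learning.** Khemakhem et al. (2020) identify VAEs with a conditional prior, an injective decoder and known noise. Hälvä et al. (2021) allow unknown additive noise by using dependence between observations. Kivva et al. (2022) treat piecewise affine decoders, and Hyttinen et al. (2022) treat binary data with linear mixing. In these works the decoder does not change with an auxiliary variable. Ours does, along directions that must themselves be identified.

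**Causal inference with auxiliary structures.** Louizos et al. (2017) use a VAE and assume that it recovers the joint law including the confounder. Kuroki and Pearl (2014) and Miao et al. (2018) give identification from two designated proxies. One designated proxy suffices if its error mechanism is known (Vollmer et al., 2026) or the outcome is deterministic (Xu and Gretton, 2023). Rakshit et al. (2025) and Jung (2026) allow invalid proxies, provided enough of the given candidates are valid. We need no valid candidate. In exchange we assume conditional Gaussianity and genericity. Changing variances as a source of identification are familiar from Rigobon (2003) and Lewbel (2012), who use linear equations.

**Mathematical tools.** Maps preserving *all* solutions of the heat equation are called caloric morphisms (Shimomura, 2000). Lemma 1 needs only finitely many generic solutions. Its proof adapts the tangent space argument used for generic tensor identifiability (Chiantini and Ottaviani, 2012), and a standard argument on good filtrations (Hotta et al., 2008). Lemma 2 uses the idea, due to Vitushkin and Kolmogorov, of separating function classes by their size (Kolmogorov and Tikhomirov, 1959). Definition 3 is analogous to the exclusion of Gaussian components in Reiersøl (1950).

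## 2 Setup: Treatment Effects and Identification

We observe a covariate $X$ whose support is a compact $p$-dimensional box $\mathcal X\subset\mathbb R^p$, a treatment $T\in\{0,1\}$, and a Euclidean outcome $Y=Y(T)$. Here $Y(0),Y(1)$ are the potential outcomes. When the means exist, the conditional average treatment effect (CATE) is

$$\tau(x)=\mu_1(x)-\mu_0(x),\qquad \mu_t(x)=\mathbb E(Y(t)\mid X=x).$$

We will identify the whole law of $(T,Y(t))$ given $X=x$. It determines the CATE, the average effect and the effect on the treated.

We first explain why Theorem 2 of Wu and Fukumizu (2021a) needs correction. Its conclusion is $\mu_t(x)=\mathbb E(\bar f_t(Z)\mid x,T=t)$, where $\bar f_t$ is the fitted outcome function. For an exact fit with centered noise, the right side equals $\mathbb E(Y\mid x,T=t)$.

For a counterexample, let $T$ be a fair coin, $U\mid T\sim\mathcal N(T,1)$, and $Y(t)=U+e$, where $e$ is independent standard normal noise. Let $X$ be independent of these variables. The model with $\bar f_t(z)=z$ and $Z\mid x,t\sim\mathcal N(t,1)$ fits exactly, and all assumptions of that theorem hold. It reports a CATE of $1$, while the true CATE is $0$.

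## 3 A Model with Selection and Direct Effects

### 3.1 Motivation

We keep a Gaussian prior that does not depend on treatment, as in the balanced version of Intact-VAE. We regard it as the law of the confounder *before* selection into treatment, and model the selection separately.

Every observable conditional mean is then a Gaussian average, and so solves a heat equation in the parameters of the prior. This holds for any noise and any selection rule. Our task is to recover the coordinates in which that equation holds, although the covariates may trace out only a thin subset of the parameter space.

### 3.2 Model and Architecture

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices that vanish at a prescribed set of off-diagonal positions. Diagonal and unrestricted covariances are the extreme cases. Put

$$\Theta=\mathbb R^n\times\{\Sigma\in\mathcal S:\Sigma\succ0\}\times\mathbb R^q,\qquad d=\dim\Theta=n+\dim\mathcal S+q.$$

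**Definition 1 (Model).** A model of *type* $(n,\mathcal S,q)$ consists of a continuous map $\theta=(h,\Sigma,w):\mathcal X\to\Theta$, a *treatment mechanism* $\pi(z,w)\in(0,1)$, and a *decoder* given by Markov kernels $K_t(dy\mid z,w)$. Both $\pi$ and $K_t$ are measurable, and continuous in $w$ (weakly, for $K_t$). With $\pi_1=\pi$ and $\pi_0=1-\pi$,

$$Z\mid X=x\sim\mathcal N(h(x),\Sigma(x)),$$

$$P(T=s,\,Y(t)\in dy\mid Z=z,X=x)=\pi_s(z,w(x))\,K_t(dy\mid z,w(x)).\tag{1}$$

Thus $Z$ is a hidden confounder, and the index $w(X)$ carries the direct effects of the covariates. Primes denote a second model, possibly of another type. It is an *exact fit* if it gives the true law of $(T,Y)$ given $X=x$ for every $x$.

A *feature* is a pair $a=(t,\psi)$ with $\psi$ bounded and continuous. Let $\varphi_{h,\Sigma}$ be the Gaussian density, and define

$$\kappa_a(z,w)=\int\psi(y)K_t(dy\mid z,w),\qquad J_a=\pi_t\kappa_a,$$

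$$F_a(h,\Sigma,w)=\int J_a(z,w)\varphi_{h,\Sigma}(z)\,dz.$$

The data determine $F_a(\theta(x))=\mathbb E(1_{\{T=t\}}\psi(Y)\mid X=x)$. For fixed $w$, the function $F_a$ is real analytic in $(h,\Sigma)$ and entire in $h$. It solves the heat equations

$$\partial_SF_a=\tfrac12\operatorname{tr}(S\nabla_h^2F_a),\qquad S\in\mathcal S,\tag{2}$$

where $\partial_S$ differentiates $\Sigma$ in the direction $S$.

Call a function of $(z,w)$ *regular* if it is smooth in $w$ and each $w$-derivative of positive order is bounded by $Ce^{C|z|}$, locally uniformly in $w$. This is no restriction when $q=0$.

**Definition 2 (Rich decoder).** The decoder is *rich* if, for every $w$, there are $d+1$ features with regular $\kappa_a$ such that the functions $\kappa_a(\cdot,w)$ are linearly independent over the polynomials in $z$, modulo equality almost everywhere.

One ambiguity has to be removed. Write $Z=Z'+\zeta$, where $\zeta\sim\mathcal N(0,cI)$ is independent and $c$ is small, and absorb $\zeta$ into $\pi_tK_t$. This gives an exact fit of the same type that ignores the confounding due to $\zeta$. If $n=1$, $Y(t)=Z+e$ and $\pi$ is strictly increasing in $z$, that fit has a positive CATE although the true CATE is zero.

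**Definition 3 (Sharp model).** A model is *sharp* if there are no $w$ and nonzero $C\in\mathcal S$, $C\succeq0$, for which every $J_a(\cdot,w)$ equals, almost everywhere, a bounded function convolved with $\mathcal N(0,C)$.

Sharpness can be built into a fit. Suppose the logit of each $\pi(\cdot,w)$ is continuous and piecewise affine, and is not invariant along any direction. Then the model is sharp. Indeed, a Gaussian convolution is entire along lines in some direction, whereas the logistic function has poles.

When $K_t$ has a density $k_t$, the model is a VAE with an additional output for the treatment. For an encoder $r(z\mid x,y,t)$, its evidence lower bound is

$$\mathbb E_{z\sim r}\big[\log\pi_t(z,w(x))+\log k_t(y\mid z,w(x))\big]-\mathrm{KL}\big(r\,\|\,\mathcal N(h(x),\Sigma(x))\big).\tag{3}$$

## 4 Identification and Estimation

We give examples of rich decoders in Sec. 4.1, the main results in Sec. 4.2, and their consequence for the VAE in Sec. 4.3. All proofs are in Sec. 6.

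### 4.1 Examples of Rich Decoders

**Example 1 (Continuous outcomes).** The decoder is rich, for every $d$, in each of the following cases.

- $Y(1)=f(Z,w)+e$, where $f$ is regular, $e$ is independent noise with any law, and $f(Z,w)$ has a non-discrete law for each $w$.
- $K_1=\mathcal N(f(z,w),\operatorname{diag}g(z,w))$, where $f,g$ are regular and $(f,g)(Z,w)$ has a non-discrete law for each $w$.

The first case includes all the injective decoders of Wu and Fukumizu (2021a). It also includes scalar outcomes with $n$ arbitrarily large. The second is the latent-dependent noise model whose identifiability they conjectured.

**Example 2 (Discrete outcomes).** Let $Y$ have $m$ ordered levels, with $P(Y(t)\le j\mid z,w)=\operatorname{logistic}(\alpha_{tj}(w)-\beta^\top z)$ for $j<m$ and $\beta\ne0$. Suppose the cutpoints are smooth and pairwise distinct at each $w$. The decoder is rich if $2m-1>d$. For $n=1$ and $q=0$, a binary outcome suffices.

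### 4.2 Identification

A Borel subset of a Fréchet space is *shy* if some compactly supported probability measure gives all its translates measure zero. Shy sets have empty interior, and countable unions of them are shy (Hunt et al., 1992). We call a property *generic* if its exceptions lie in a countable union of closed shy sets. The exceptions are thus negligible in both measure and Baire category.

We use this notion for $\theta$ in the open subset $C^\infty(\mathcal X,\Theta)$ of $C^\infty(\mathcal X,\mathbb R^d)$. We also use it for $\pi$ in the open set

$$\mathcal P=\{\pi\in C_b^\infty(\mathbb R^{n+q}):0<\inf\pi\le\sup\pi<1\},$$

where $C_b^\infty$ denotes smooth functions with bounded derivatives of every order.

Two lemmas underlie the result. The first says that $d+1$ solutions of (2) generically determine the Gaussian coordinates and the level sets of the index.

**Lemma 1 (Rigidity).** *For each type there is a nonzero polynomial $Q$ in finitely many of the derivatives $\partial_h^\alpha\partial_w^\beta F_i$, $1\le i\le d+1$, with the following property. Let $F:\Theta\to\mathbb R^{d+1}$ be a smooth solution of (2), and let $\theta_0=(h_0,\Sigma_0,w_0)$ belong to the open set $\Omega_F$ on which $Q\ne0$. Then:*

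*1) $F$ is an immersion at $\theta_0$.*

*2) Let $\Psi$ be a smooth germ from a point $\lambda_0'\in\mathbb R^{n'}\times\mathcal S'$ to $\theta_0$. If $F\circ\Psi$ solves the heat equations of $\mathcal S'$ to infinite order at $\lambda_0'$, then the Taylor series of $\Psi$ is an affine map*

$$\Psi_0(h',\Sigma')=(Bh'+b,\ B\Sigma'B^\top+C,\ w_0).\tag{4}$$

The second lemma allows us to use Lemma 1 when $p$ is much smaller than $d$. Fix a smooth $F$. A function on an open subset of $\Theta$ is *tame* if it is locally a real analytic function of the coordinates and of finitely many derivatives of $F$, including $F$ itself. A *tame submanifold* of codimension $c$ is the zero set of a tame submersion into $\mathbb R^c$. A *continuum* is a compact connected set with more than one point.

**Lemma 2 (Generic covariate maps).** *Fix a smooth $F$ and an axis-parallel cube $I\subset\mathcal X$ of dimension $c\ge1$. For generic $\theta$, no continuum in $I$ is mapped into a tame submanifold of codimension $c$.*

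The following is our main result.

**Theorem 1 (Identification).** *Suppose the true model has $n\ge1$, and*

*i) $q<p$;*

*ii) its decoder is rich;*

*iii) given the decoder, $\pi$ is generic in $\mathcal P$;*

*iv) given these, $\theta$ is generic in $C^\infty(\mathcal X,\Theta)$, or is any smooth map of rank $d$ on a dense set.*

*Then the true model is sharp, and every exact fit with $q'<p$ satisfies the following.*

*1) (Dimensions.) We have $d'\ge d$. If $d'=d$, then $q'\ge q$. Call the fit **minimal** if $d'=d$ and $q'=q$.*

*2) (Representation.) A minimal fit has $n'=n$. For each $x$ in a dense subset of $\mathcal X$, there are an invertible $B$, a vector $b$ and $C\succeq0$ such that*

$$h(x)=Bh'(x)+b,\qquad\Sigma(x)=B\Sigma'(x)B^\top+C,$$

$$J_a'(z,w'(x))=\mathbb E_{\zeta\sim\mathcal N(0,C)}J_a(Bz+b+\zeta,w(x))\tag{5}$$

*for every feature $a$ and almost every $z$.*

*3) (Treatment effects.) If the fit is minimal and sharp, then $C=0$, and the fit gives the true law of $(T,Y(t))$ given $X=x$ for both $t$ and every $x$. In particular, $\tau'=\tau$.*

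Richness, smoothness and genericity are required of the truth only. The type need not be known: by 1), minimal fits are found by minimizing first $d'$ and then $q'$ over exact fits with $q'<p$. When $q=0$, one scalar covariate suffices for a confounder of any dimension.

*Intuitions.* Since $q'<p$, the fitted index is constant on some continuum of covariate values. Along it, the observed feature means lie on an analytic manifold, because the fit varies only its Gaussian parameters. By Lemma 2, this manifold cannot be too small, and at the smallest possible size it has infinite-order contact with $F(\Theta)$. Lemma 1 then shows that it is the true Gaussian family at a fixed value of the true index. Sharpness removes the remaining shift $C$.

Under the original assumptions of Intact-VAE on the outcome, sharpness need not be imposed.

**Corollary 1 (Known noise).** *In Theorem 1, suppose the true $K_1$ is the law of $f(z,w)+e$, where each $f(\cdot,w)$ is injective and the characteristic function of $e$ has no zeros. Then conclusion 3) holds for every minimal fit whose $K_1'$ has additive noise with the same law.*

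Neither the covariate threshold nor minimality can be dropped.

**Theorem 2 (Limits of identification).** *Let the true $\pi$ be generic in $\mathcal P$, and let the outcomes be scalar and integrable given each $x$.*

*1) If $q\ge p$, there is a sharp exact fit of the true type whose CATE is $\mathbb E(Y\mid x,T=1)-\mathbb E(Y\mid x,T=0)$. Hence identification fails whenever this regression contrast is biased.*

*2) If no $K_1(\cdot\mid z,w)$ is a point mass, there is a sharp exact fit with $n'=n+1$ and $q'=q$ whose CATE is wrong at every $x$.*

Part 2) shows that it is not enough to make the latent dimension at least as large as the true one, as in assumption vi) of Wu and Fukumizu (2021a).

### 4.3 Estimation

The usual population argument for VAEs (Khemakhem et al., 2020) now applies.

**Corollary 2 (Estimation by VAE).** *In Theorem 1, suppose the decoders have densities with respect to a common measure and the true conditional log-likelihood is integrable. Maximize the expectation of (3) over a class of sharp models of the true type, paired with encoders, that contains the truth paired with its posterior. Every maximizer satisfies*

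$$\mu_t(x)=\iint y\,K_t'(dy\mid z,w'(x))\,\varphi_{h'(x),\Sigma'(x)}(z)\,dz$$

*wherever $\mu_t(x)$ exists.*

## 5 Conclusion

With a conditionally Gaussian confounder and a rich decoder, one covariate dimension beyond the direct effects is what generic identification of treatment effects requires. The analyst need not know that direction, the noise distribution or the selection rule.

The results concern the population distribution, and we claim no stability or finite-sample rate. When $p<d$, the proof uses the non-analyticity of generic smooth maps and gives no guarantee for analytic maps $\theta$, such as linear ones. When $p\ge d$, the second alternative in iv) covers such maps if they have full rank.

## 6 Proofs

We use three classical facts.

- **(F1)** A continuous map from a $c$-dimensional cube to $\mathbb R^{c-1}$ is constant on some continuum. Some fiber has positive dimension by Hurewicz's theorem, and a compact totally disconnected metric space has dimension zero (Hurewicz and Wallman, 1941, Chs. II and VI).
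- **(F2)** Every nonempty relatively open subset of a continuum contains a continuum (Nadler, 1992, Ch. V).
- **(F3)** A bounded subset of $C^R$ on a $d$-dimensional box has a supremum-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-d/R})$ (Kolmogorov and Tikhomirov, 1959).

A smooth function is *flat* at a point if its Taylor series there is zero.

### Proof of Lemma 1

Center all coordinates at the base points. A formal solution of (2) has the form $u=\exp(\frac12\operatorname{tr}(\Sigma\nabla_h^2))\,u|_{\Sigma=0}$. Its *free coefficients* $\partial_h^\alpha\partial_w^\beta u(0)$ are arbitrary, and each other coefficient is a finite real linear combination of them. The first derivatives can be prescribed arbitrarily. Hence the Jacobian determinant $\Delta$ of $(F_1,\dots,F_d)$ at $0$ is a nonzero polynomial in the free coefficients.

**Claim.** Let $\Bbbk$ be a field containing $\mathbb R$. Let $F$ consist of $d+1$ formal solutions over $\Bbbk$ whose free coefficients are algebraically independent over $\mathbb R$. Put $R=\Bbbk[[s_1,s_2]]$ and $L=\partial_2-\frac12\partial_1^2$. If $\Psi=(h,\Sigma,w)\in R^d$ has no constant term and $L(F\circ\Psi)=0$, then

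$$\partial_1\Sigma=0,\qquad\partial_1w=\partial_2w=0,\qquad\partial_2\Sigma-(\partial_1h)(\partial_1h)^\top=0.\tag{6}$$

Steps 1–3 prove the claim, and Steps 4–5 deduce the lemma.

*Step 1: from one solution to all solutions.* Since $\Delta\ne0$, there is a row vector $\nu$ of formal series with $\nu\,DF=0$ and $\nu_{d+1}=1$. Let $u$ be any formal solution of (2).

In characteristic zero, a derivation can be prescribed arbitrarily on a transcendence basis and extended to the whole field. So there is an $\mathbb R$-derivation $\delta$ of $\Bbbk$ which, acting on coefficients, gives $\delta F=(0,\dots,0,u)^\top$. Set

$$g=\delta(F\circ\Psi)=(\delta F)\circ\Psi+(DF\circ\Psi)\,\delta\Psi.$$

As $\delta$ commutes with $L$, we have $Lg=0$. Multiplying by $\bar\nu=\nu\circ\Psi$ gives

$$u\circ\Psi=\sum_i\bar\nu_ig_i,\qquad Lg_i=0.\tag{7}$$

The multipliers $\bar\nu_i$ do not depend on $u$.

*Step 2: eliminating the $g_i$.* Let $\mathcal D$ be the ring of differential operators with coefficients in $R$. Give $\partial_1$ weight $1$, and give $\partial_2$ weight either $1$ or $2$. Let $\mathcal D_j$ contain the operators of weight at most $j$. For both choices, $L$ has weight $2$, we have $[L,\mathcal D_j]\subset\mathcal D_{j+1}$, and the graded ring $\operatorname{gr}\mathcal D$ is a polynomial ring over $R$, hence Noetherian.

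Consider the left module $M=(\mathcal D/\mathcal DL)^{d+1}$, filtered by the images $M_j$ of $\mathcal D_j^{d+1}$. From $LA=[L,A]+AL$ we get $LM_j\subset M_{j+1}$. Regard $\bar\nu$ as an element of $M_0$, and put $E_j=\mathcal D\bar\nu\cap M_j$.

The graded module $\bigoplus_j E_j/E_{j-1}$ embeds in the finitely generated module $\operatorname{gr}M$. It is therefore generated by the classes of finitely many elements $A_i\bar\nu\in E_{j_i}$, with $j_i\ge0$. Let $c$ bound the weights of the $A_i$. Induction on $j$ gives

$$E_j\subset\sum_i\mathcal D_{j-j_i}A_i\bar\nu\subset\mathcal D_{j+c}\bar\nu.$$

For $N=c+1$, it follows that $L^N\bar\nu\in E_N\subset\mathcal D_{2N-1}\bar\nu$. Thus some operator

$$A=L^N+(\text{terms of weight less than }2N)$$

satisfies $A\circ\bar\nu_i\in\mathcal DL$ for every $i$. By (7), $A(u\circ\Psi)=0$ for every formal solution $u$.

*Step 3: exponential solutions.* For real $\rho,\xi,\omega$, take $u=e^\phi$ with

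$$\phi=\rho\,\xi^\top h+\rho^2\phi_2,\qquad\phi_2=\tfrac12\xi^\top\Sigma\xi+\omega^\top w.$$

This solves (2). After substituting $\Psi$, the expression $e^{-\phi}Ae^\phi$ is a polynomial in $\rho$ that vanishes identically.

First give $\partial_2$ weight $1$. Each derivative raises the degree in $\rho$ by at most two, so the coefficient of $\rho^{4N}$ is $(-\frac12(\partial_1\phi_2)^2)^N$. As $R$ is a domain, $\partial_1\phi_2=0$.

Next use the operator obtained with weight $2$. Now $\partial_1$ raises the degree by at most one, and $\partial_2$ by at most two. The coefficient of $\rho^{2N}$ is $(\partial_2\phi_2-\frac12(\xi^\top\partial_1h)^2)^N$, so this also vanishes. Since $\xi$ and $\omega$ are arbitrary, (6) follows.

*Step 4: one polynomial suffices.* Treat the free coefficients of $F$ and the derivatives $\partial_1^i\partial_2^j\Psi(0)$, $i+j\ge1$, as indeterminates over $\mathbb R$. Let $\mathfrak a$ be the ideal generated by the entries of all $\partial_1^i\partial_2^jL(F\circ\Psi)(0)$. Let $\beta$ be one scalar entry of the expressions in (6), evaluated at $0$.

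Consider the multiplicative set of products $P\beta^N$, where $N\ge0$ and $P$ is a nonzero polynomial in the free coefficients. If $\mathfrak a$ missed this set, so would some prime ideal containing $\mathfrak a$. In the fraction field of the quotient by that prime, the free coefficients would be algebraically independent, $L(F\circ\Psi)$ would vanish, and $\beta$ would be nonzero. This contradicts the claim.

Hence $Q_\beta\beta^N\in\mathfrak a$ for some $N\ge1$ and some nonzero polynomial $Q_\beta$ in the free coefficients. Define $Q=\Delta\prod_\beta Q_\beta$. The factor $\Delta$ gives conclusion 1).

*Step 5: integration.* Let $F,\Psi$ be as in conclusion 2), and work in the domain of real formal series at $\lambda_0'$. Choose $v$ with $vv^\top\in\mathcal S'$. Let $\partial_1$ differentiate $h'$ along $v$, and let $\partial_2$ differentiate $\Sigma'$ along $vv^\top$.

Substitute the series $(\partial_h^\alpha\partial_w^\beta F_i)\circ\Psi$ and $\partial_1^i\partial_2^j\Psi$ for the indeterminates of Step 4. By the chain rule, $\mathfrak a$ maps to zero, while $Q$ maps to a unit. Thus (6) holds as an identity of series.

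The admissible $v$ span $\mathbb R^{n'}$, and the matrices $vv^\top$ span $\mathcal S'$. So $w$ is constant and $\Sigma$ does not depend on $h'$. By the last identity in (6), the squares of the entries of $\partial_1h$ do not depend on $h'$, and hence neither do the entries. Therefore $h$ is affine in $h'$. Using (2) and (6), the chain rule now reduces to

$$0=L(F\circ\Psi)=(D_hF\circ\Psi)\,\partial_2h.$$

Since $F$ is an immersion, $\partial_2h=0$. So $h=Bh'+b$ with constant $B,b$, and (6) gives $\Sigma=B\Sigma'B^\top+C$. ∎

### Proof of Lemma 2

We may assume $c\le d$. Suppose a continuum $\Gamma\subset I$ is mapped into the zero set of a tame submersion $g$. By (F2), we can shrink $\Gamma$ and multiply $g$ by a constant matrix so that the following hold.

- There are closed rational boxes $V_0\subset\operatorname{int}V$, $V\subset\Theta$, with $\theta(\Gamma)\subset V_0$.
- For some $c$ coordinates $\theta_*$ of $\Theta$, we have $\|\partial g/\partial\theta_*-\mathrm{Id}\|\le\frac12$ on $V$.
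- On $V$, $g=G\circ j$, where $j$ lists the coordinates and the derivatives of $F$ up to a fixed order. The map $G$ is holomorphic and bounded by a fixed integer on a rational open complex ball containing $j(V)$.
- For some coordinate $x_i$ of $I$ and a nondegenerate rational interval $\Lambda$, the set $\Gamma$ meets each slice $I_s=I\cap\{x_i=s\}$, $s\in\Lambda$.

There are countably many choices of boxes, coordinates, order, bound, ball and interval. Fix one, and let $\mathcal K$ be the $C^1(V)$-closure of the corresponding maps $g$. By Cauchy's estimates, $\mathcal K$ is bounded in every $C^R(V)$, and so is compact.

Let $\mathcal B$ be the set of $\theta\in C^\infty(\mathcal X,\mathbb R^d)$ for which some $g\in\mathcal K$ has this property: every slice $I_s$, $s\in\Lambda$, contains an $x$ with $\theta(x)\in V_0$ and $g(\theta(x))=0$. Compactness shows that $\mathcal B$ is closed. It remains to prove that it is shy.

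Let $\mathcal H(\epsilon)$ be the log-cardinality of a smallest supremum-norm $\epsilon$-net in $\mathcal K$. By (F3), $\mathcal H(\epsilon)=O(\epsilon^{-\gamma})$ for every $\gamma>0$. We can therefore choose $r_m\to\infty$ so slowly that $a_m=m^{-r_m}$ satisfies $\mathcal H(a_m^{c+1})\le\sqrt m$ for large $m$.

For each $m$, take $m$ equally spaced points $s_{mj}$ across $\Lambda$. Take rescaled translates $\chi_{mj}$ of a fixed smooth bump, with disjoint supports of width proportional to $1/m$ and $\chi_{mj}(s_{mj})=1$. Define

$$\zeta(x)=\sum_{m\ge1}a_m\sum_{j=1}^m\chi_{mj}(x_i)v_{mj},$$

where the $v_{mj}$ are independent and uniform on $[-1,1]^c$ in the coordinates $\theta_*$. Since $\sum_ma_mm^R<\infty$ for every $R$, the law of $\zeta$ is compactly supported in $C^\infty$.

Fix any $\theta^\circ$ and put $\theta=\theta^\circ+\zeta$. Its Lipschitz constant has a deterministic bound. Fix a large $m$, condition on all other levels of the sum, and put $\epsilon=a_m^{c+1}$. On $I_{s_{mj}}$, the map $\theta$ is a fixed map plus $a_mv_{mj}$. Choose an $\epsilon$-net of each such slice with $O(\epsilon^{1-c})$ points.

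If $\theta\in\mathcal B$, then for some $g$ in the net of $\mathcal K$, each of the $m$ slices has a net point $x$ with

$$\theta(x)\in V,\qquad|g(\theta(x))|\le C_0\epsilon,$$

where $C_0$ does not depend on $m$. Fix $g$ and $x$. The box $V$ is convex and $\|\partial g/\partial\theta_*-\mathrm{Id}\|\le\frac12$, so this event confines $v_{mj}$ to a set of diameter $O(\epsilon/a_m)$. The probability for one slice is thus

$$O\big(\epsilon^{1-c}(\epsilon/a_m)^c\big)=O(a_m),$$

which is at most $\frac12$ for large $m$. The slices are conditionally independent. A union bound over $g$ gives $P(\theta\in\mathcal B)\le e^{\sqrt m}2^{-m}$. Letting $m\to\infty$ proves that $\mathcal B$ is shy. ∎

### Two auxiliary lemmas

**Lemma 3 (Generic treatment mechanisms).** *For generic $\pi\in\mathcal P$, the following hold.*

*1) If the decoder is rich, there are countably many smooth vectors $F=(F_{a_1},\dots,F_{a_{d+1}})$ such that $\Omega=\bigcup_F\Omega_F$ has full Lebesgue measure in $\Theta$.*

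*2) For every $w$, if $\pi(\cdot,w)*\mathcal N(0,\Sigma_1)=g*\mathcal N(0,\Sigma_2)$ with $g$ bounded and $\Sigma_1,\Sigma_2\succ0$, then $\Sigma_1\succeq\Sigma_2$.*

*In particular, $\pi(\cdot,w)=g*\mathcal N(0,C)$ almost everywhere, with $g$ bounded, forces $C=0$. So the model is sharp.*

*Proof.* 1) Fix $\theta_0$ and take the features given by richness at $w_0$. Regularity makes $F$ smooth. The derivatives of $F$ at $\theta_0$ that enter $Q$ form a continuous affine function of $\pi$. We show that its linear part is onto.

Otherwise there are constants $c_{a\alpha\beta}$, not all zero, such that for every $\eta\in C_c^\infty$,

$$\sum c_{a\alpha\beta}\,\partial_h^\alpha\partial_w^\beta\int\eta\,\kappa_a\,\varphi_{h,\Sigma}\,dz=0\quad\text{at }\theta_0.$$

The signs coming from $\pi_0=1-\pi$ have been absorbed into the constants. Choose $\beta^*$ of largest total degree among the nonzero terms, and take $\eta=\chi(z)(w-w_0)^{\beta^*}$ near $w_0$. Only the terms with $\beta=\beta^*$ survive. As $\chi$ is arbitrary,

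$$\sum_aP_a(z)\kappa_a(z,w_0)=0\ \text{ a.e.},\qquad P_a=\sum_\alpha c_{a\alpha\beta^*}\frac{\partial_h^\alpha\varphi_{h,\Sigma}}{\varphi_{h,\Sigma}}\bigg|_{\theta_0}.$$

These ratios are linearly independent Hermite polynomials, so some $P_a$ is nonzero. This contradicts richness.

Thus finitely many perturbations $\eta_i$ span all values of these derivatives at $\theta_0$, and by continuity at every point of a closed ball $V$ around it. Add $\sum_i\xi_i\eta_i$ to any $\pi$, with $\xi$ uniform on a cube. At each point of $V$, we have $Q\ne0$ almost surely. By Fubini's theorem, the set

$$\{\pi:\operatorname{Leb}(V\setminus\Omega_F)\ge1/j\}$$

is shy for each $j$. It is closed by the reverse Fatou lemma. Countably many such balls cover $\Theta$, which proves 1).

2) For an integer $\ell\ge1$ and $v\in\mathbb Z^n\setminus\{0\}$, put

$$m_\pi(s,w)=\int\pi(z,w)e^{\mathrm is\,v^\top z}\varphi_{0,\ell I}(z)\,dz.$$

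Let $\mathcal B_{\ell vj}$ be the closed set of $\pi$ for which some $|w|\le j$ satisfies $|m_\pi(s,w)|\le je^{-s^2/j}$ for all real $s$. To show that it is shy, perturb any $\pi$ by

$$\zeta(z)=\sum_{k\ge1}e^{-k}\xi_k\cos(k\,v^\top z),$$

with independent $\xi_k$ uniform on $[-1,1]$. This law is compactly supported in $C_b^\infty$.

Condition on all $\xi_k$ except those with $N\le k\le N+q$. The vector $(\operatorname{Re}m_\zeta(s))_{s=N}^{N+q}$ is affine in $(e^{-k}\xi_k)_{k=N}^{N+q}$, with matrix

$$\tfrac12\big(e^{-\gamma(s-k)^2}+e^{-\gamma(s+k)^2}\big),\qquad\gamma=\ell|v|^2/2.$$

As $N\to\infty$, this tends to a positive definite Gaussian kernel matrix. So the vector has density $O(e^{(q+1)N})$.

If $\pi+\zeta\in\mathcal B_{\ell vj}$, the vector lies within $O(e^{-N^2/j})$ of the image of $\{|w|\le j\}$ under $w\mapsto-(\operatorname{Re}m_\pi(s,w))_s$. This map is Lipschitz uniformly in $N$, so that neighborhood has volume $O(e^{-N^2/j})$ in $\mathbb R^{q+1}$. The probability is $O(e^{(q+1)N-N^2/j})$, and hence zero.

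Now take $\pi$ outside all these sets, and put $C=\Sigma_1-\Sigma_2$. By further convolution, we can replace $\Sigma_1,\Sigma_2$ with $\ell I,\ell I-C$ for a large integer $\ell$. Both sides of the assumed identity are entire. Evaluating them at $\mathrm i\ell sv$ gives

$$|m_\pi(s,w)|\le\|g\|_\infty\exp\Big(\tfrac{s^2}2\,v^\top\big[\ell^2(\ell I-C)^{-1}-\ell I\big]v\Big).$$

If $C$ had a negative eigenvalue, the quadratic form would be negative on an open cone, and so at some integer vector $v$. Then $\pi\in\mathcal B_{\ell vj}$ for large $j$, a contradiction.

For the last assertion, convolve with $\mathcal N(0,I)$ to get $I\succeq I+C$. Sharpness follows because $\pi=J_a$ for $t=1$ and $\psi\equiv1$. ∎

The next lemma applies to tame functions, and also to real analytic functions, which are the tame functions for $F=0$.

**Lemma 4 (Smallest tame submanifold).** *Let $\gamma$ be a continuous map from a continuum into the domain of $F$. Among all subcontinua $\Gamma$ and tame submanifolds $H\supset\gamma(\Gamma)$, choose a pair with $H$ of largest codimension. Let $x_0\in\Gamma$. If a tame function $f$ satisfies $f(\gamma(x))=0$ for all $x\in\Gamma$ near $x_0$, then $f|_H$ is flat at $\gamma(x_0)$. The same holds with $\Gamma$ replaced by any subcontinuum.*

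*Proof.* Write $H=\{g=0\}$, and complete $g$ by linear coordinates $y$ to a chart near $\gamma(x_0)$. The vector fields $\partial_{y_i}$ of this chart have tame coefficients, so they preserve tame functions.

Suppose $\partial_{y_i}f(\gamma(x_1))\ne0$ for some $x_1\in\Gamma$ near $x_0$. Then $(g,f)$ is a tame submersion near $\gamma(x_1)$. By (F2), it vanishes on the image of a subcontinuum, contradicting maximality. Thus $\partial_{y_i}f$ satisfies the same hypothesis as $f$, and induction gives flatness. Maximality is inherited by subcontinua. ∎

### Proof of Theorem 1

Take $\pi$ as in Lemma 3. The true model is then sharp. Fix an exact fit with $q'<p$ and a nonempty open set $O\subset\mathcal X$. Put $c=q'+1\le p$.

*Step 1: a continuum on which the fitted decoder is constant.* We claim that there are a vector $F$ from Lemma 3, a $c$-dimensional cube $I$, and a continuous map $\iota:I\to O$ with two properties. The map $\theta\circ\iota$ takes values in $\Omega_F$, and it sends no continuum into a tame submanifold of codimension $c$.

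For generic $\theta$, Lemma 2 holds simultaneously for the countably many $F$ and all rational cubes. Also, $\theta(x)\in\Omega$ at every rational $x$. Indeed, $\Theta\setminus\Omega$ is a countable union of compact null sets, and random constant perturbations show that the corresponding closed sets of maps are shy. So a small rational cube in $O$ works, with $\iota$ the inclusion.

If instead $\theta$ has rank $d$ on a dense set, it has a continuous local section $\sigma:D\to O$ on a ball $D$ contained in some $\Omega_F$. Generic maps are dense, so some $\tilde\theta$ with values in $D$ satisfies Lemma 2 on a cube $I$. Take $\iota=\sigma\circ\tilde\theta$. This proves the claim.

We suppress $\iota$ from the notation. By (F1), $w'$ equals a constant $w_0'$ on a continuum $\Gamma\subset I$. Write $\lambda'=(h',\Sigma')$. Let $G(\lambda')=F'(\lambda',w_0')$, where $F'$ uses the same features as $F$. The map $G$ is analytic, and

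$$F(\theta(x))=G(\lambda'(x)),\qquad x\in\Gamma.\tag{8}$$

*Step 2: dimensions.* Apply Lemma 4 to $\theta$ with tame functions, and then to $\lambda'$ with analytic functions. After shrinking $\Gamma$, we obtain submanifolds $H\supset\theta(\Gamma)$ and $H'\supset\lambda'(\Gamma)$ with the flatness property of that lemma. Step 1 gives $\dim H\ge d-q'$.

Choose $x_0\in\Gamma$ to maximize the rank of $G|_{H'}$ at $\lambda'(x)$, and call this rank $\rho$. Put $\theta_0=(h_0,\Sigma_0,w_0)=\theta(x_0)$ and $\lambda_0'=\lambda'(x_0)$. In a local chart, the minors of order $\rho+1$ vanish on $\lambda'(\Gamma)$. They are therefore flat on $H'$, and by analyticity vanish on $H'$ near $\lambda_0'$. By the constant rank theorem, $G$ maps a neighborhood of $\lambda_0'$ in $H'$ onto an analytic submanifold $W$ of dimension $\rho$.

Compose local analytic equations of $W$ with $F$. The results are tame, and by (8) they vanish at $\theta(x)$ for $x\in\Gamma$ near $x_0$. So they are flat on $H$, and $DF$ maps $T_{\theta_0}H$ into the tangent space of $W$. Since $F$ is an immersion,

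$$d-q'\le\dim H\le\rho\le\dim H'\le d'-q'.\tag{9}$$

This proves $d'\ge d$.

*Step 3: the affine relation.* Suppose $d'=d$, so that (9) consists of equalities. Then $H'$ is open, $G$ is an immersion at $\lambda_0'$, and $DF$ maps $T_{\theta_0}H$ onto the tangent space of $W$.

Let $\Pi$ be a local analytic left inverse of $G$. The map $\Pi\circ F|_H$ is a local diffeomorphism. Call its inverse $\Psi$. By (8), the tame map $F-G\circ\Pi\circ F$ vanishes at $\theta(x)$ for $x\in\Gamma$ near $x_0$, so it is flat on $H$. Hence $F\circ\Psi-G$ is flat at $\lambda_0'$.

Since $G$ solves the heat equations of $\mathcal S'$, Lemma 1 shows that the Taylor series of $\Psi$ is a map $\Psi_0$ of the form (4). It is injective because $\Psi$ is an immersion, and it takes values in $\{w=w_0\}$. Thus $d-q'\le d-q$, which completes conclusion 1).

Both $F\circ\Psi_0$ and $G$ are analytic, so they agree near $\lambda_0'$. Local injectivity of $F$ and (8) give $\theta(x)=\Psi_0(\lambda'(x))$ for $x\in\Gamma$ near $x_0$.

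Now let $a$ be *any* feature. The analytic function $F_a'(\cdot,w_0')-F_a\circ\Psi_0$ vanishes at these points $\lambda'(x)$, because the fit is exact. As $H'$ is open, Lemma 4 gives

$$F_a'(h',\Sigma',w_0')=F_a(Bh'+b,\ B\Sigma'B^\top+C,\ w_0)\quad\text{near }\lambda_0'.\tag{10}$$

*Step 4: deconvolution.* Suppose also $q'=q$. The maps $h'\mapsto Bh'$ and $S'\mapsto BS'B^\top$ are injective into $\mathbb R^n$ and $\mathcal S$, and the total dimensions agree. So $n'=n$, $B$ is invertible, and $B\mathcal S'B^\top=\mathcal S$.

Put $\tilde J_a(z)=J_a'(B^{-1}(z-b),w_0')$. Fix $\Sigma'=\Sigma'(x_0)$ in (10) and continue analytically in $h'$. This gives

$$\tilde J_a*\mathcal N(0,\Sigma_0-C)=J_a(\cdot,w_0)*\mathcal N(0,\Sigma_0).$$

Taking $J_a=\pi$, Lemma 3 yields $C\succeq0$.

Gaussian convolution is injective on bounded functions. Indeed, if $g*\mathcal N(0,\Sigma)=0$, its values at imaginary arguments show that $g\varphi_{0,\Sigma}$ has zero Fourier transform. Therefore $\tilde J_a=J_a(\cdot,w_0)*\mathcal N(0,C)$ almost everywhere. This is (5) at a point of $O$. Since $O$ was arbitrary, conclusion 2) follows.

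*Step 5: counterfactuals.* By (5), every $J_a'(\cdot,w_0')$ is a bounded function convolved with $\mathcal N(0,B^{-1}CB^{-\top})$, and $B^{-1}CB^{-\top}\in\mathcal S'$. If the fit is sharp, then $C=0$.

After the change of variables $z\mapsto Bz+b$, the two models then have the same prior at $x_0$. They have the same $\pi_t$ almost everywhere, by taking $\psi\equiv1$. Dividing $J_a$ by $\pi_t>0$ shows that they have the same $\kappa_a$. By (1), they agree at $x=x_0$ on

$$\mathbb E(1_{\{T=s\}}\psi(Y(t))\mid X=x)=\int\pi_s(z,w(x))\,\kappa_{(t,\psi)}(z,w(x))\,\varphi_{h(x),\Sigma(x)}(z)\,dz.$$

Such points are dense, and this expression is continuous in $x$ in both models by dominated convergence. So the models agree on it everywhere. Bounded continuous functions determine a law, which proves conclusion 3). ∎

### Proofs of the remaining statements

*Proof of Corollary 1.* Apply (5) with $t=1$ to the real and imaginary parts of $e^{\mathrm i\omega^\top y}$ for rational $\omega$, and cancel the characteristic function of $e$. Suppressing the indices $w,w'$, we obtain for almost every $z$

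$$\pi'(z)e^{\mathrm i\omega^\top f'(z)}=\mathbb E_\zeta\big[\pi(Bz+b+\zeta)e^{\mathrm i\omega^\top f(Bz+b+\zeta)}\big].$$

Continuity extends this to all $\omega$. The left side is the Fourier transform of a point mass. Since $\pi>0$, the variable $f(Bz+b+\zeta)$ is almost surely constant. Injectivity gives $C=0$, and the rest of Step 5 applies. ∎

*Proof of Theorem 2.* 1) Keep $h,\Sigma$ and set $w'(x)=(x,0)\in\mathbb R^q$. Let $\hat x:\mathbb R^q\to\mathcal X$ be a continuous left inverse of $w'$. Define

$$\pi'(z,u)=\pi(z,w(\hat x(u))),\qquad K_t'(\cdot\mid z,u)=P(Y\in\cdot\mid T=t,X=\hat x(u)).$$

This is an exact fit of the true type, and its CATE is the regression contrast. It is sharp by the last assertion of Lemma 3.

2) Add an independent standard normal coordinate $z_{n+1}$, with $\mathcal S'=\mathcal S\oplus\mathbb R$, and let $\varsigma=\operatorname{sign}z_{n+1}$. Choose $0<\delta<\frac12$ with $(1+\delta)\sup\pi<1$. Put $m(z,w)=\int\tanh y\,K_1(dy\mid z,w)$, and set

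$$\pi'=(1+\delta\varsigma)\pi,\qquad K_0'=K_0,\qquad K_1'(dy)=\Big[1+\frac{\varsigma(\tanh y-m)}{4(1+\delta\varsigma)}\Big]K_1(dy).$$

Then $K_1'$ is a probability kernel. Averaging $\pi_t'K_t'$ over $\varsigma$ gives $\pi_tK_t$, so the fit is exact. However,

$$\tau'(x)-\tau(x)=-\frac{\delta}{4(1-\delta^2)}\,\mathbb E\big[\operatorname{Cov}(Y(1),\tanh Y(1)\mid Z,X)\mid X=x\big]<0.$$

For sharpness, suppose $\pi'(\cdot,w)$ is a bounded function convolved with $\mathcal N(0,C\oplus c)$. The jump in $z_{n+1}$ forces $c=0$. Averaging over $z_{n+1}$ and applying Lemma 3 gives $C=0$. ∎

*Proof of Corollary 2.* The expectation of (3) is the true expected log-likelihood minus two expected KL divergences. One compares the true and fitted laws of $(T,Y)$ given $X$. The other compares the encoder with the fitted posterior. Both vanish at the truth, and hence at any maximizer. Weak continuity in $x$ and full support make the maximizer an exact fit. It has the true type and is sharp, so Theorem 1 applies. ∎

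*Verification of Example 1.* Fix $w$ and an outcome coordinate for which $f$, or in the second case one of $f,g$, has a non-discrete law. Use the features $\cos(\omega y)$ and $\sin(\omega y)$ of that coordinate, with $t=1$. Their functions $\kappa_a$ are regular. Let $E_\omega(z)$ be the conditional characteristic function.

Suppose no $d+1$ of these $\kappa_a$ are independent over the polynomials, and take a maximal independent family $\kappa=(\kappa_1,\dots,\kappa_r)$. Each $E_\omega$ is then, almost everywhere, a rational function of $(z,\kappa(z))$. In the additive case, so is $e^{\mathrm i\omega f}$ for small $\omega$. In the Gaussian case, so are $E_\omega/E_{-\omega}=e^{2\mathrm i\omega f}$ and $E_\omega E_{-\omega}=e^{-\omega^2g}$.

In either case, we get a function $u$ with non-discrete law and rationally independent complex numbers $c_1,\dots,c_{n+r+1}$ such that each $e^{c_ju(z)}$ is rational in $(z,\kappa(z))$. Any $n+r+1$ rational functions of $n+r$ variables satisfy a nonzero polynomial relation $P$. Hence

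$$P(e^{c_1u(z)},\dots,e^{c_{n+r+1}u(z)})=0\quad\text{a.e.}$$

By rational independence, the left side is a nonzero exponential polynomial in $u$. It has countably many zeros, so $u(Z)$ is discrete, a contradiction. ∎

*Verification of Example 2.* Consider the constant $1$ and the $2(m-1)$ cumulative probabilities. Restrict a linear relation with polynomial coefficients to any line parallel to $\beta$, and continue it meromorphically. Distinct cutpoints give disjoint infinite sets of poles. The coefficient of each logistic term therefore has infinitely many zeros, and vanishes on the line. The coefficient of $1$ then vanishes too. So these $2m-1$ regular functions are independent over the polynomials. ∎
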